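# Client Sampling with Learned Probabilities in Federated Learning: A Cube-Root Law and a Quadratic Speedup by Damping

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) samples a few clients in each round, but the optimal sampling probabilities depend on the scores of all clients. The practical version of FedSRC (Wang et al., 2022) therefore learns the probabilities: after each round, the participants pool their probability mass and share it in proportion to their scores. We ask how many rounds this rule needs. With $m$ clients, $2\le n\le m/4$ draws per round and fixed relative scores, the worst-case time to come within a factor $1+\epsilon$ of the optimal variance term is $\Theta\big((m/n)^2/\epsilon+(m/n)\log m\big)$. For fixed $n$, the worst-case excess at round $t$, after a short burn-in, is $\Theta\big(\min\{(m^2/t)^{1/3},\,m^2/t\}\big)$. Taking only half of each update reduces the learning time to $\Theta\big((m/n)(1/\epsilon+\log m)\big)$. We also extend the upper bounds to scores that drift with the model.

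## 1 Introduction

In FL, a server trains a model with many clients and contacts only a small cohort in each round (McMahan et al., 2017). Importance sampling reduces the resulting variance without adding bias. Its convergence bounds contain a term $\sum_i a_i^2/p_i$, where $p_i$ is the sampling probability of client $i$ and $a_i$ is a score. This term is minimized by $p_i\propto a_i$. Wang et al. (2022) propose two scores: the update norm (FedSRC-G), and a combination of gradient diversity and local variance (FedSRC-D).

The server sees only the scores of the participants. Section 6 of Wang et al. (2022) therefore starts from uniform probabilities and repeatedly redistributes the mass of the current cohort, following Rizk et al. (2020). Their experiments on real data use this practical rule. This raises a question: *how long does the practical rule take to find the probabilities that the theory assumes?*

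One might expect about $(m/n)\log m$ rounds, the time to see every client. However, the probabilities also decide who is updated next. A client that meets a dominant, still undersampled client gives up almost all of its mass. The error can be corrected only when that client is drawn again, which has just become unlikely. We call such a client *stranded*. We show that stranding determines the worst-case learning time.

### 1.1 Contributions

**From the original rule to the damped rule.** Write $M=m/n$, and call the scores *frozen* if their ratios do not change over time.

- For frozen scores, we prove that the original rule has learning time $\Theta(M^2/\epsilon+M\log m)$, with absolute constants.
- For every fixed cohort size, we determine its worst-case learning curve after burn-in. The excess decays as $t^{-1/3}$ until $t\approx m^2$, and as $t^{-1}$ afterwards. The upper and lower bounds match without logarithmic gaps.
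- We prove that halving each update gives learning time $\Theta(M/\epsilon+M\log m)$. This needs no probability floor, tuning or extra communication.
- For slowly drifting scores, we show that the learned probabilities remain near-optimal throughout the rest of training.

## 2 Related Work

**Client sampling in FL.** Chen et al. (2020) compute optimal probabilities from information supplied by all clients. Rizk et al. (2020) introduce the redistribution rule and evaluate it experimentally, as do Wang et al. (2022). The closest analysis is in the later version of that paper, DELTA (Wang et al., 2023). Under an additional assumption, it recovers the order of the ideal convergence rates, with extra factors in the variance terms. We instead bound the distance of the learned probabilities from optimality as a function of time. To our knowledge, no learning time was previously known for this rule.

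**Online samplers.** Borsos et al. (2018), El Hanchi and Stephens (2020) and Zhao et al. (2025) learn sampling distributions with other algorithms. They use uniform mixing or a probability floor, and bound cumulative regret for changing scores. Their analyses do not apply to redistribution, which has neither safeguard.

**Averaging processes.** In the variables $p_i/a_i$, redistribution is a weighted block average. Averaging with blocks chosen independently of the state is well understood (Aldous and Lanoue, 2012; Chatterjee et al., 2022). For equal weights and uniform blocks of size $n$, the mean squared error contracts by $1-\frac{n-1}{m-1}$ per step (Caputo et al., 2024, Proposition 2.1). Our Lemma A.3 adapts this quadratic-energy argument. The new difficulty is that blocks are drawn from the mass being redistributed.

## 3 Preliminaries

**Notations.** Throughout, $2\le n\le m$ and $M=m/n$. For a vector $v$ and a set $U$, write $v(U)=\sum_{i\in U}v_i$. The letter $C$ denotes an absolute constant that may change between occurrences. Logarithms are natural.

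**Algorithm description.** The objective is $f=\frac1m\sum_iF_i$, and initially $p_{0,i}=1/m$. In round $t$, the server draws $I_1,\dots,I_n$ independently from $p_t$. The cohort $S_t$ is the set of distinct clients drawn. Each draw returns the change $\Delta_t^{l}$ from $K$ local steps of size $\eta_L$, and

$$x_{t+1}=x_t+\frac{\eta}{n}\sum_{l=1}^n\frac{\Delta_t^{l}}{m\,p_{t,I_l}}.$$

The participants report scores $a_{t,i}$, and the server sets

$$p_{t+1,i}=(1-\gamma)\,p_{t,i}+\gamma\,\frac{a_{t,i}}{a_t(S_t)}\,p_t(S_t),\qquad i\in S_t. \tag{1}$$

Other probabilities are unchanged. The **original rule** is $\gamma=1$, with the normalization that keeps the total mass equal to one. The **damped rule** is $\gamma=1/2$. We consider only these two values.

**Variance ratio.** Let $\pi_t=a_t/a_t([m])$ be the optimal distribution. The ratio of $\sum_i a_{t,i}^2/p_{t,i}$ to its minimum is

$$V_t=\sum_i\frac{\pi_{t,i}^2}{p_{t,i}}=1+\sum_i\frac{(\pi_{t,i}-p_{t,i})^2}{p_{t,i}}. \tag{2}$$

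Scores are frozen if $\pi_t\equiv\pi$. Their common scale may still vary arbitrarily. Taking the supremum over positive frozen $\pi$, define the learning curve and the learning time by

$$\mathcal E_\gamma(t)=\sup_\pi\mathbb EV_t-1,\qquad \tau_\gamma(\epsilon)=\min\{t:\mathcal E_\gamma(t)\le\epsilon\}.$$

Every frozen $\pi$ occurs in a smooth nonconvex FL problem. For FedSRC-G with $K=1$, take $F_i(x)=m\pi_i\sin x$ and unbiased stochastic gradients with values $\pm m\pi_i$. For FedSRC-D with exact scores, take identical objectives and noise levels $\sigma_{L,i}=\pi_i$.

## 4 Theoretical analysis

We state the assumptions in Section 4.1. Sections 4.2 and 4.3 give matching upper and lower bounds, and Section 4.4 treats a whole training run. The proofs do not use the convergence theorems of Wang et al. (2022).

### 4.1 Assumptions

Let $\mathcal F_t$ contain everything determined before the draws of round $t$.

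**Assumption 1 (Scores precede the draw).** The scores $a_{t,i}$ are positive and $\mathcal F_t$-measurable.

The scores may thus depend on the model and on earlier cohorts. We measure their accumulated drift by

$$D_t=\prod_{s<t}\max_i\frac{\pi_{s+1,i}}{\pi_{s,i}}.$$

For frozen scores, $D_t=1$. The next assumption is used only in Section 4.4.

**Assumption 2 (Slow drift).** There are $\beta,\rho>0$ such that $\pi_{t,i}\ge\beta/m$ always. Moreover, $|\pi_{t+1,i}/\pi_{t,i}-1|\le\rho$ for all $i$ in every round with $\min_jp_{t,j}\ge\beta/(2m^2)$.

### 4.2 Convergence rate of the learned probabilities

**Theorem 4.1 (Upper bounds).** Under Assumption 1, for all $t\ge80M\log m$,

$$\mathbb E\big[V_t/D_t^2\big]\le1+C\,r_\gamma(t),$$

where

$$r_1(t)=\min\Big\{\frac{M^2}{t},\ \Big(\frac{nM^2}{t}\Big)^{1/3}\Big\},\qquad r_{1/2}(t)=\frac Mt.$$

**Corollary 4.2 (Nonconvex convergence rate).** Let $f\ge f^*$ be $L$-smooth, $K=1$ and $\tilde\eta=\eta\eta_L\le1/L$. Suppose that, given the past, each draw of client $i$ returns an independent unbiased gradient with second moment $a_{t,i}^2$. If the scores are frozen and $a_t([m])/m\le\bar G$, then for $T\ge2$,

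$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le\frac{2(f(x_0)-f^*)}{\tilde\eta T}+\frac{L\tilde\eta\bar G^2}{n}\Big(1+C\,\frac{mM+M^{2\gamma}\log T}{T}\Big).$$

With the optimal probabilities, the same bound holds with the last parenthesis equal to $1$. Both proofs are in Appendix B.

### 4.3 Matching lower bounds

**Theorem 4.3 (Lower bounds).** Let $m\ge4n$ and $t\ge1$.

(a) For both rules, $\mathcal E_\gamma(t)\ge(m-1)4^{-t/M}$.

(b) $\mathcal E_1(t)\ge\min\{1/64,\ M^2/(256t)\}$.

(c) If $m\le t\le m^2$, then $\mathcal E_1(t)\ge c_n(m^2/t)^{1/3}$, where $c_n>0$ depends only on $n$.

(d) $\mathcal E_{1/2}(t)\ge(m-1)/(m+nt)$.

The proof is in Appendix C. Combining Theorems 4.1 and 4.3 answers our question.

**Corollary 4.4 (Learning times and the cube-root law).** For $m\ge4n$ and $0<\epsilon<1/64$, with absolute constants,

$$\tau_1(\epsilon)=\Theta\Big(\frac{M^2}{\epsilon}+M\log m\Big),\qquad \tau_{1/2}(\epsilon)=\Theta\Big(\frac M\epsilon+M\log m\Big).$$

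For $t\ge40m\log m$, with constants depending only on $n$,

$$\mathcal E_1(t)=\Theta\Big(\min\Big\{\Big(\frac{m^2}t\Big)^{1/3},\frac{m^2}t\Big\}\Big),\qquad \mathcal E_{1/2}(t)=\Theta\Big(\frac mt\Big).$$

**Compare the two rules.** Fix $n$ and take $t=\lceil40m\log m\rceil$. In expectation, the damped rule is within a factor $1+O(1/\log m)$ of optimal for every $\pi$. The original rule can still be off by a factor of order $(m/\log m)^{1/3}$.

**Remark 4.5.** The quadratic delay does not require tiny optimal probabilities. For $t\le M^2/4$, the instance in (b) has $\pi_i\ge1/(2m)$ for every client.

### 4.4 Tracking the optimal probabilities during training

**Theorem 4.6 (Tracking).** Let Assumptions 1 and 2 hold. Suppose $80M\log m\le s\le T$, $\rho s\le1/2$ and $0<\epsilon\le\beta/(2m)$. Then

$$\mathbb P\Big(\max_{s\le t\le T}V_t>1+\epsilon\Big)\le C\Big(\frac{r_\gamma(s)+\rho s}{\epsilon}+\frac{T\rho^4M^3}{\beta^3\epsilon^2}\Big).$$

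The proof is in Appendix D.

**Remark 4.7 (The step sizes of FedSRC).** Suppose the stochastic gradients are uniformly bounded, and the scores are Lipschitz functions of $x_t$ lying between two positive constants. An example is $(\|\nabla F_i\|^2+\sigma_{L,i}^2)^{1/2}$ with smooth $F_i$ and $\sigma_{L,i}>0$. Wang et al. (2022) take $\eta\eta_L=O(T^{-1/2})$, so Assumption 2 holds with $\rho=O(T^{-1/2})$ when the other parameters are fixed. Then, with probability $1-O(T^{-1/4})$, every round after $\lceil T^{1/4}\rceil$ has $V_t\le1+\epsilon$.

## 5 Discussion on the original and damped rules

**Why the exponent is one third.** The following is a heuristic for the construction in Appendix C. Suppose $N$ important clients have each collected the mass of about $\Lambda$ minor clients. They typically start to meet one another when $N\Lambda^2\approx m$. If one of them is dominant, its first important partner is left with probability about $\Lambda/(Nm)\approx\Lambda^3/m^2$. That partner contributes about $\Lambda$ to $V_t$ for $t\approx m^2/\Lambda^3$ rounds.

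**Why damping helps.** In ordinary averaging, a half step weakens the contraction. Here it has an asymmetric effect. An undersampled client still receives at least half of the mass that a full update would give it, while no client can lose more than half of its own. To be stranded deeply, a client must therefore be drawn into a bad cohort when its probability is already small.

**Limitations.** The sharp dependence on $n$ in the cube-root range remains open. The lower bounds concern rule (1), and a sampler that stores past scores can learn constant scores faster. Damping improves the variance at a given round, but not the start-up term $mM$ in Corollary 4.2. We do not treat sampling without replacement or scores centred at the current cohort's mean. Under persistent mini-batch noise in the scores, $D_t$ grows and our bounds become uninformative.

## 6 Practical implementation

The damped rule changes one line: replace each participant's new probability by the average of that value and its old probability. The total mass remains one and the aggregate remains unbiased. The server still stores one number per client and changes at most $n$ of them per round. Our results are theoretical, and we report no experiments.

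## A Techniques

We condition on $\mathcal F_0$, so $\pi_0$ is deterministic. Put $b_t=\pi_t/D_t$. Each coordinate of $b_t$ is nonincreasing in $t$, and $b_t([m])\le1$. Replacing $a_t$ by $b_t$ does not change (1). We omit the time index within a single round.

Define the *load* of a client and of a set, and two quadratic quantities:

$$u_i=\frac{b_i}{p_i},\qquad \bar u(U)=\frac{b(U)}{p(U)},\qquad W_t=\sum_i\frac{b_{t,i}^2}{p_{t,i}}=\frac{V_t}{D_t^2},$$

$$Q(U)=\min_c\sum_{i\in U}p_i(u_i-c)^2=\sum_{i\in U}\frac{b_i^2}{p_i}-\frac{b(U)^2}{p(U)}.$$

At a level $\lambda>0$, define the *deficit* and the *surplus* by

$$\operatorname{def}(U)=\sum_{i\in U}(2b_i/\lambda-p_i)_+,\qquad \operatorname{sur}(U)=\sum_{i\in U}(p_i-2b_i/\lambda)_+.$$

The total deficit $\operatorname{def}([m])$ is initially at most $2/\lambda$. If $\bar u(U)\ge\lambda/2$, then $\operatorname{def}(U)\ge\operatorname{sur}(U)$.

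**Lemma A.1 (One round).** Consider round $t$, with cohort $S$.

(i) For $i\in S$,

$$\frac{p_{t+1,i}}{b_{t,i}}=\frac{1-\gamma}{u_i}+\frac{\gamma}{\bar u(S)}.$$

Hence $u_{t+1,i}\le b_{t,i}/p_{t+1,i}\le\max\{u_i,\bar u(S)\}$, and $p_i$ strictly decreases exactly when $\bar u(S)>u_i$. No load ever exceeds $m$.

(ii) $W_{t+1}\le\sum_ib_{t,i}^2/p_{t+1,i}\le W_t-Q(S)/2$.

(iii) The total deficit decreases by at least $\frac12\min\{\operatorname{def}(S),\operatorname{sur}(S)\}$.

*Proof.* Part (i) restates (1), and initially $u_i=m\pi_{0,i}\le m$.

Hold $b$ fixed. A full update gives all members of $S$ the same load. It lowers $\sum_ib_i^2/p_i$ by $Q(S)$, and changes the deficit of $S$ to $(\operatorname{def}(S)-\operatorname{sur}(S))_+$. Both functionals are convex in $p$, so a half update achieves at least half of each decrease. Replacing $b_t$ by $b_{t+1}$ can only lower them further. ∎

Fix $\delta=1/3072$, $\kappa=\delta/6$ and $\lambda_0=4/\delta$. Let $A=\{i:u_i\le1/\delta\}$. Markov's inequality gives $p(A^c)\le\delta$. Call a set $U$ *thin* if $p(U\cap A)<\kappa/M$. Subsets of thin sets are thin.

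**Lemma A.2 (Thin cohorts are rare).** For $k\in\{n-2,n-1,n\}$, the set formed by $k$ independent draws from $p$ is thin with probability at most $16^{-k}$.

*Proof.* We may assume $k\ge1$, so that $k\ge n/3$. Call a draw useful if it is a new client of $A$ with $p_i\ge\delta/m$. While the earlier draws form a thin set, the next draw fails to be useful with probability at most $\delta+\delta+\kappa/M\le3\delta$.

Any $k/2$ useful draws collect mass at least $\kappa/M$ in $A$. A thin set therefore needs more than $k/2$ failures, each occurring while the set is thin. A union bound over their positions gives $2^k(3\delta)^{k/2}=16^{-k}$. ∎

**Lemma A.3 (Contraction).** Let $0<h\le1/(2m)$ and $\Gamma=\{i:p_i\ge h\}$. Then

$$\mathbb E[Q(S_t)\mid\mathcal F_t]\ge nh\,Q(\Gamma)/9.$$

*Proof.* If client $i$ is drawn $k_i$ times, assign weight $p_i/k_i$ to each of its draws. Form $\lfloor n/2\rfloor\ge n/3$ disjoint pairs of positions. Minimizing over $c$ separately for each pair, with draws $(I,J)$, gives

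$$Q(S_t)\ge\sum_{\text{pairs}}\frac{(u_I-u_J)^2}{k_I/p_I+k_J/p_J}.$$

Given $I=i$ and $J=j$, for distinct $i,j\in\Gamma$, the denominator has mean $1/p_i+1/p_j+2(n-2)\le3/h$. By Jensen's inequality, each pair contributes in expectation at least

$$\frac h3\sum_{i,j\in\Gamma}p_ip_j(u_i-u_j)^2=\frac{2h}3\,p(\Gamma)Q(\Gamma).$$

Finally, $p(\Gamma)\ge1-mh\ge1/2$. ∎

The next lemma is the main tool. It bounds the number of overloaded cohorts over the entire infinite run. Let $S_t^-$ be the set formed by the first $n-1$ draws of round $t$.

**Lemma A.4 (Overloaded cohorts).** For $\lambda\ge\lambda_0$, put $B(\lambda)=\mathbb E\,\#\{t:\bar u_t(S_t^-)>\lambda\}$. Then $B(\lambda)\le CM/\lambda$. If also $\lambda\ge M/\kappa$, then $B(\lambda)\le CM/(n\lambda)$.

*Proof.* Call a round *paying* if its cohort has a subset $U$ that is not thin and satisfies $\bar u(U)\ge\lambda/2$. Every $i\in A$ has surplus at least $p_i/2$, so

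$$\operatorname{def}(U)\ge\operatorname{sur}(U)\ge\kappa/(2M).$$

By Lemma A.1(iii), every trajectory has at most $J=8M/(\kappa\lambda)$ paying rounds.

Let $H_t=\{i:u_{t,i}>\lambda\}$, so that $|H_0|\le m/\lambda$. By Lemma A.1(i), $H_t$ gains members only when $S_t$ meets $H_t$, and then gains at most $n$. If such a round is not paying and its cohort is not thin, then $\bar u(S_t)<\lambda/2$. Since $\gamma\ge1/2$, all participants then end with load below $\lambda$, and $|H_t|$ drops by at least one.

Fix a finite horizon. Let $N_{\rm meet}$ count the cohorts that meet $H_t$, and let $N_{\rm thin}$ count the thin ones among them. The preceding paragraph gives

$$N_{\rm meet}\le m/\lambda+(n+1)(J+N_{\rm thin}). \tag{3}$$

Put $z_t=\min\{1,np_t(H_t)\}$ and $\bar z=\sum_t\mathbb Ez_t$, summed over the horizon. Given $\mathcal F_t$, the cohort meets $H_t$ with probability at least $z_t/2$. For $k\in\{n-1,n\}$, Lemma A.2 and a union bound over the position of a draw in $H_t$ give

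$$\mathbb P(k\text{ draws form a thin set meeting }H_t\mid\mathcal F_t)\le\min\{16^{-k},\,kp_t(H_t)16^{1-k}\}\le16^{1-k}z_t. \tag{4}$$

Take expectations in (3) and use $(n+1)16^{1-n}\le1/4$. This gives $\bar z/2\le m/\lambda+(n+1)J+\bar z/4$. Hence $\bar z\le Cm/\lambda$, uniformly in the horizon.

If $\bar u(S_t^-)>\lambda$, then either the round is paying or $S_t^-$ is thin and meets $H_t$. By (4) and $16^{2-n}\le4/n^2$,

$$B(\lambda)\le J+CM/(n\lambda).$$

When $\lambda\ge M/\kappa$, such a set has $p(S_t^-)<1/\lambda\le\kappa/M$. It is then always thin, and the term $J$ can be omitted. ∎

Say that client $i$ is *$\lambda$-hit* in round $t$ if $i\in S_t$ and $\bar u_t(S_t)>\max\{\lambda,u_{t,i}\}$.

**Lemma A.5 (Hits).** Let $\lambda\ge\lambda_0$. The expected total number of $\lambda$-hits is at most $nB(\lambda)$. For each $i$ and $x>0$,

$$\mathbb P(i\text{ is }\lambda\text{-hit in some round with }p_{t,i}\le x)\le Cmx/\lambda. \tag{5}$$

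*Proof.* Suppose $I_n=i$ and $i$ is hit. Either $S_t^-=S_t$, or $S_t^-$ is obtained by removing a client of below-average load. In both cases $\bar u(S_t^-)>\lambda$. Since the draws are independent and identically distributed,

$$\mathbb P(i\text{ is hit}\mid\mathcal F_t)\le np_{t,i}\,\mathbb P(\bar u(S_t^-)>\lambda\mid\mathcal F_t).$$

Sum over $i$ and $t$ for the first claim. For (5), multiply by $\mathbf 1\{p_{t,i}\le x\}$, sum over $t$ and apply Lemma A.4. ∎

## B Proof of Theorem 4.1

Define $\psi(h)=\min\{m^2h/n,(m^2h)^{1/3}\}$ for the original rule and $\psi(h)=mh$ for the damped rule. Then $r_\gamma(t)=\psi(1/(nt))$. The function $\psi$ is increasing, $\psi(h)/h$ is nonincreasing, and $\psi(h)\ge mh$ for $h\le1/(2m)$.

### B.1 The variance of stranded clients

**Lemma B.1.** For every $t$ and $0<h\le1/(2m)$, the sum

$$R_t(h)=\sum_{i:\,p_{t,i}<h}\frac{b_{t,i}^2}{p_{t,i}}$$

satisfies $\mathbb ER_t(h)\le C\psi(h)$.

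*Proof.* For a client in this sum, let $s=s(i)<t$ be the last round in which its probability strictly decreased. This round exists because $p_{0,i}>h$. Put $q_i=p_{s+1,i}\le p_{t,i}<h$ and $v_i=b_{s,i}/q_i$. The client's term is at most $q_iv_i^2$. By Lemma A.1(i), $v_i\le m$, and the client is $\lambda$-hit in round $s$ whenever $v_i>\lambda$.

Clients with $v_i\le\lambda_0$ contribute at most $\lambda_0^2mh$. For the dyadic levels $\lambda=2^k\lambda_0<m$ with $k\ge0$, let $R^\lambda$ be the sum of $q_iv_i^2$ over the clients with $\lambda<v_i\le2\lambda$. It remains to bound $\sum_\lambda\mathbb ER^\lambda$.

*Damped rule.* At level $\lambda$, we have $q_i\le x_i:=\min\{h,\pi_{0,i}/\lambda\}$ and $p_{s,i}\le2q_i\le2x_i$. By (5),

$$\mathbb ER^\lambda\le\sum_i4\lambda^2x_i\cdot\frac{Cmx_i}{\lambda}\le Cm\sum_i\min\{\lambda h^2,\pi_{0,i}^2/\lambda\}.$$

For each $i$, these minima sum over dyadic levels to at most $4h\pi_{0,i}$. The total is at most $Cmh$.

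*Original rule, linear bound.* Lemma A.5 gives $\mathbb ER^\lambda\le4\lambda^2h\,nB(\lambda)$. By Lemma A.4,

$$\sum_\lambda\mathbb ER^\lambda\le Cmh\sum_{\lambda<M/\kappa}\lambda+\frac{Cmh}n\sum_{\lambda<m}\lambda\le\frac{Cm^2h}n.$$

*Original rule, cube-root bound.* At level $\lambda$, each term equals $b_{s,i}v_i\le2\lambda\pi_{0,i}$. By (5), the clients with $p_{s,i}\le x$ therefore contribute at most $Cmx$ in expectation. Every $\lambda$-hit has $p_{s,i}\le p_s(S_s)<1/\lambda$, so taking $x=1/\lambda$ gives

$$\mathbb ER^\lambda\le Cm/\lambda. \tag{6}$$

Now take $x=\sqrt{\lambda h/m}$, which is at least $8h$. A client at this level has $b_{s,i}\le2\lambda h$. If $p_{s,i}>x$, its surplus in round $s$ is at least $x-4h\ge x/2$. In that round $\operatorname{def}(S_s)\ge\operatorname{sur}(S_s)$. By Lemma A.1(iii), each such client accounts for a decrease of at least $x/4$ in the total deficit.

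There are thus at most $8/(\lambda x)$ such clients, and each contributes at most $4\lambda^2h$. Hence

$$\mathbb ER^\lambda\le Cmx+32\lambda h/x\le C\sqrt{m\lambda h}. \tag{7}$$

Use (7) below $\lambda=(m/h)^{1/3}$ and (6) above it. Both geometric sums are at most $C(m^2h)^{1/3}$. ∎

### B.2 Solving the recursion

Let $e_t=\mathbb EW_t-1$. With $\Gamma$ as in Lemma A.3,

$$Q(\Gamma)\ge W_t-R_t(h)-\frac1{1-mh}\ge W_t-1-R_t(h)-2mh.$$

Lemmas A.1(ii), A.3 and B.1 give an absolute constant $C_1$ such that, for every deterministic $0<h\le1/(2m)$,

$$e_{t+1}\le\Big(1-\frac{nh}{18}\Big)e_t+\frac{nh}{18}\,C_1\psi(h). \tag{8}$$

First take $h=h_0=1/(2m)$. Since $e_0\le m$,

$$e_t\le me^{-t/(36M)}+C_1\psi(h_0). \tag{9}$$

At $t_0=\lceil36M\log m\rceil$, this is at most $C_2\psi(h_0)$ with $C_2=C_1+2$.

In round $t_0+k$, take $h_k=36/(n\omega)$, where $\omega=k+72M$. We claim that $e_{t_0+k}\le2C_2\psi(h_k)$. If this holds for $k$, then (8) gives

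$$e_{t_0+k+1}\le2C_2\psi(h_k)\Big(1-\frac1\omega\Big)\le2C_2\psi(h_k)\frac{\omega}{\omega+1}\le2C_2\psi(h_{k+1}).$$

This proves the claim by induction. For $t\ge80M\log m$, we have $t-t_0\ge t/2$, so $h_{t-t_0}\le72/(nt)$. Therefore $e_t\le144C_2\,r_\gamma(t)$. ∎

### B.3 Proof of Corollary 4.2

Given $\mathcal F_t$, the aggregated gradient is unbiased and has second moment at most $\|\nabla f(x_t)\|^2+\bar G^2V_t/n$. Smoothness gives

$$\mathbb Ef(x_{t+1})\le\mathbb Ef(x_t)-\frac{\tilde\eta}2\mathbb E\|\nabla f(x_t)\|^2+\frac{L\tilde\eta^2\bar G^2}{2n}\mathbb EV_t.$$

By (9) and $\psi(h_0)\le m^{1/3}$, the rounds before $80M\log m$ contribute at most $CmM$ to $\sum_t(\mathbb EV_t-1)$. By Theorem 4.1, the remaining rounds contribute at most $CM^{2\gamma}\log T$. Summing the displayed inequality over $t<T$ finishes the proof. ∎

## C Proof of Theorem 4.3

Scores are frozen in this section, so $b_t=\pi$.

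### C.1 Parts (a) and (d)

Client 1 is not drawn in the first $t$ rounds with probability $(1-1/m)^{nt}\ge4^{-t/M}$. On that event $V_t\ge m\pi_1^2$, and always $V_t\ge1$. Letting $\pi_1\to1$ proves (a).

Under damping, $1/p_i$ at most doubles when $i$ is drawn, which has probability at most $np_i$. Thus $\mathbb E[1/p_{t,i}]\le m+nt$, and Jensen's inequality gives $\mathbb Ep_{t,i}\ge1/(m+nt)$. Moreover,

$$V_t\ge\frac{\pi_1^2}{p_{t,1}}\ge\pi_1^2\Big(1+\sum_{i\ne1}p_{t,i}\Big).$$

Taking expectations and letting $\pi_1\to1$ proves (d). ∎

### C.2 Part (b)

We use the following *stranding argument*. Suppose that at the end of a random round $s$, determined by the draws so far, client $j$ has load $v\ge2$ and probability $p_j\le1/(2nt)$. With conditional probability at least $1/2$, it is not drawn in the next $t$ rounds. Its term in the last sum of (2) then remains $p_j(v-1)^2\ge\pi_jv/4$. By Lemma A.1(ii), $V_t\ge V_{s+1+t}$. Each such client therefore contributes at least $\pi_jv/8$ to the conditional expectation of $V_t-1$.

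Set $\theta=\min\{1/2,M^2/(8t)\}$, $\pi_1=1-\theta$, and $\pi_j=\theta/(m-1)$ for $j>1$. The probabilities stay uniform until client 1 first shares a cohort with other clients, which happens almost surely. If there are $k\ge1$ of them, they leave with load

$$v\ge\frac m{2(k+1)}\ge\frac M2\ge2.$$

Each has probability $\pi_j/v\le4\theta/(mM)\le1/(2nt)$. Together they contribute at least $k\theta/(16(k+1))\ge\theta/32$, which proves (b). ∎

### C.3 Part (c)

Set

$$w=4(n+1),\qquad\alpha=\frac1{256wn^2},\qquad\Lambda=\Big(\frac{\alpha m^2}{72wnt}\Big)^{1/3},\qquad N=\Big\lfloor\frac{\alpha m}{\Lambda^2}\Big\rfloor.$$

If $\Lambda<2$, then $m^2/t$ is bounded in terms of $n$. The same holds if $N<8w$, because $\Lambda\le m^{1/3}$ and $m^2/t\le m$. In both cases (c) follows from (b). So assume $\Lambda\ge2$ and $N\ge8w$. Then $\alpha m/2\le N\Lambda^2\le\alpha m$.

**The instance.** Call clients $1,\dots,N$ *seeds* and the others *minor*. Give seed 1 score $N$, the other seeds score $1$, and the minor clients score $\xi>0$.

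Consider first the limiting process as $\xi\to0$. A cohort containing a seed passes all its mass to its seeds. Each minor client has probability $1/m$ or $0$, and cohorts without seeds change nothing. A *collision* is a round whose cohort contains at least two distinct seeds.

Up to and including the draws of the first collision of seed 1, this process agrees with the *symmetric process*, in which the seeds of a cohort share its mass equally. We analyze the symmetric process. Call a collision *good* if it has exactly two seeds and cohort mass at most $9w\Lambda/m$. We will show that

$$\mathbb P(\text{seed 1 has a first collision, and it is good})\ge\frac{\alpha}{128n^2}. \tag{10}$$

**The seeds stay balanced.** For seeds, put $y_j=mp_j$, $Y=\sum_jy_j$ and $Z=\sum_jy_j^2$. Initially $Y=Z=N$, and $Y$ never decreases.

In one round, condition on the positions and identities of the minor draws. Suppose there are $\ell\le n$ distinct minor clients and at least one seed draw. Then $Y'=Y+\ell$. The first seed drawn is $j$ with probability $y_j/Y$. Giving all new mass to that seed and then averaging shows that $Z'\le Z+2\ell y_j+\ell^2$. Consequently,

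$$\mathbb E\frac{Z'}{Y'^2}\le\frac Z{Y^2}+\frac{\ell^2}{Y'^2}\le\frac Z{Y^2}+\frac nY-\frac n{Y'}.$$

Thus $Z/Y^2+n/Y$ is a nonnegative supermartingale, analogous to the second-moment martingale of a Pólya urn. It starts at $w/(4N)$. By the maximal inequality, $Z$ ever exceeds $wY^2/N$ with probability at most $1/4$.

**Many collisions occur.** Let $\mathcal C$ be the set of seeds that have already collided. Let $\nu$ be the first time that

$$Y\ge N\Lambda,\qquad Z>wY^2/N,\qquad\text{or}\qquad|\mathcal C|>N/(16w).$$

Before $\nu$, each draw is a seed with probability $Y/m\le\alpha$. The conditional expected increments satisfy

$$\frac{Y^2}m\le\mathbb E\Delta(Y^2)\le\frac{3n^2Y^2}m,\qquad \mathbb E\Delta|\mathcal C|\le\frac{n^2Y^2}{m^2}. \tag{11}$$

For the first bound, the first draw is a seed and the second is minor with probability at least $Y/(2m)$, and then $Y^2$ grows by at least $2Y$. For the second, a seed is drawn with probability at most $nY/m$, and $Y^2$ grows by at most $3nY$. For the third, count ordered pairs of seed draws.

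Let $\Sigma=\mathbb E\sum_{s<\nu}(Y_s/m)^2$. Since $N\le Y\le2N\Lambda$ up to time $\nu$, summing (11) shows that $\mathbb E\nu<\infty$ and

$$m\Sigma\le\mathbb EY_\nu^2-N^2\le3n^2m\Sigma.$$

Hence $\Sigma\le4\alpha N$ and $\mathbb E|\mathcal C_\nu|\le4n^2\alpha N$. By Markov's inequality, the third stopping condition holds with probability at most $1/4$. The second also has probability at most $1/4$, so $Y_\nu\ge N\Lambda$ with probability at least $1/2$. Therefore

$$\Sigma\ge\frac{N^2(\Lambda^2-1)}{6n^2m}\ge\frac{\alpha N}{16n^2}. \tag{12}$$

**Many first collisions are good.** Before $\nu$, the seeds in $\mathcal C$ have total size $y(\mathcal C)\le\sqrt{|\mathcal C|Z}\le Y/4$. The seeds with $y_j>4w\Lambda$ have total size at most $Z/(4w\Lambda)\le Y/4$. Call the remaining seeds eligible.

The first two draws are distinct eligible seeds with probability at least $(Y^2/4-Z)/m^2\ge Y^2/(8m^2)$. All other draws are minor with probability at least $1-n\alpha\ge1/2$. When both events occur, the round is a good collision, and it is the first collision of both seeds.

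By (12), the expected number of seeds whose first collision is good is at least $\Sigma/8\ge\alpha N/(128n^2)$. The seeds are exchangeable in the symmetric process, so (10) follows.

**The partner is stranded.** Return to the asymmetric limiting process. There $\pi_1\ge1/2$, and every other seed has $1/(2N)\le\pi_j\le1/N$. If the first collision of seed 1 is good, its partner $j$ leaves with load $v\ge m/(18w\Lambda)$. Hence

$$p_j=\frac{\pi_j}v\le\frac{36w\Lambda^3}{\alpha m^2}=\frac1{2nt},\qquad v\ge\pi_jv\ge\frac{\Lambda}{36w\alpha}\ge\Lambda\ge2.$$

The stranding argument and (10) give an expected contribution of at least $\alpha\Lambda/(1024n^2)$.

To pass to positive scores, restrict to collisions before a fixed round $s_0$. The event used above then involves finitely many sequences of draws. Their probabilities, and the partner's term in (2), converge to their limiting values as $\xi\to0$. For every $\xi>0$, $V_t$ is nonincreasing, so that term is a lower bound on $V_t-1$. Letting $\xi\to0$ and then $s_0\to\infty$ gives

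$$\mathcal E_1(t)\ge\frac{\alpha\Lambda}{1024n^2},$$

which proves (c). ∎

## D Proof of Theorem 4.6

Lemma A.1(i) gives $p_{t,i}\ge\beta/(m^2D_t)$. By induction and Assumption 2, $D_t\le(1+\rho)^t<2$ for all $t\le s$. Theorem 4.1 then gives

$$\mathbb EV_s-1\le C\big(r_\gamma(s)+\rho s\big). \tag{13}$$

Put $X_t=\sqrt{V_t-1}$ and $\mu=\beta/(36M)$. Suppose $X_t^2\le\epsilon$. Then $p_{t,i}\ge\pi_{t,i}/2\ge\beta/(2m)$ for all $i$, since otherwise one term in the last sum of (2) would exceed $\beta/(2m)$.

Let $X'$ be defined like $X_t$, but with the pair $(\pi_t,p_{t+1})$. Apply Lemmas A.1(ii) and A.3 with $h=\beta/(2m)$ and $\Gamma=[m]$, and multiply by $D_t^2$. This gives $X'\le X_t$ and $\mathbb E[X'^2\mid\mathcal F_t]\le(1-\mu)X_t^2$. Hence

$$\mathbb E[X'^4\mid\mathcal F_t]\le(1-\mu)X_t^4.$$

The triangle inequality in the norm $(\sum_iv_i^2/p_{t+1,i})^{1/2}$ gives

$$X_{t+1}\le X'+\rho\sqrt{1+X'^2}\le X'+2\rho.$$

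By convexity, $(y+z)^4\le y^4/(1-\mu/3)^3+27z^4/\mu^3$. Since $(1-\mu/3)^3\ge1-\mu$,

$$\mathbb E[X_{t+1}^4\mid\mathcal F_t]\le X_t^4+432\rho^4/\mu^3.$$

Stop at the first $t\ge s$ with $X_t^2>\epsilon$. Markov's inequality gives

$$\mathbb P\Big(\max_{s\le t\le T}X_t^2>\epsilon\;\Big|\;\mathcal F_s\Big)\le\min\Big\{1,\frac{X_s^4}{\epsilon^2}\Big\}+\frac{432T\rho^4}{\mu^3\epsilon^2}.$$

The minimum is at most $X_s^2/\epsilon$. Taking expectations and using (13) completes the proof. ∎
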